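\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ex}{\mathrm{excess}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\score}{\mathrm{score}}

\begin{document}

\title{The exponent of robustly learning stochastic decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a lower bound for learning {\sl stochastic decision trees} with adversarial noise. Blanc, Lange, and Tan showed that a size-$s$ tree can be learned from $\eta$-corrupted uniform samples to error $\opt+2\eta+\eps$ in time $n^{O(\log(s/\eps)/\eps^2)}$. We show that for $s\ge 1/\eps$ this guarantee requires time $n^{\Omega(\log(s)/\eps^{1/4})}$, even if only labels are corrupted and the hypothesis is unrestricted. The bound is unconditional for statistical query algorithms, and holds for all algorithms under the sparse noisy parity assumption.

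The power $1/4$ is the right one. We give a proper learner with the same guarantee, in the same noise model, that runs in time $O_{s,\eps}(1)\cdot n^{\log(s/\eps)/\eps^{1/4+o(1)}}$.
\end{abstract}

\section{Introduction}

Size-$s$ decision trees can be learned in quasipolynomial time~\cite{EH89}, and under the uniform distribution this survives two natural generalizations. The first allows the tree to be {\sl stochastic}, with nodes that branch on biased coins. The low-degree algorithm then comes within $\eps$ of the Bayes optimal error, denoted $\opt$, in time $n^{O(\log(s/\eps))}$~\cite{LMN93}. The second keeps the tree deterministic but lets an adversary corrupt an $\eta$ fraction of the sample. Error $2\eta+\eps$ is then achievable in the same time~\cite{KSTV25}.

Blanc, Lange, and Tan~\cite{BLT21} handled both generalizations at once. Their algorithm attains error $\opt+2\eta+\eps$, where the coefficient $2$ cannot be lowered. Its running time, however, is $n^{O(\log(s/\eps)/\eps^2)}$, which is exponential in $1/\eps$. This raises two questions:
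\begin{itemize}
\item[$\circ$] Do stochasticity and noise together force a power of $1/\eps$ into the exponent, although neither does so alone?
\item[$\circ$] If they do, which power?
\end{itemize}

\subsection{Our results}

We show that they do, and that the power is $1/4$. We use the ``nasty noise'' model of~\cite{BEK02,BLT21}.

\begin{definition}[Corrupted samples and robust learners]
\label{def:learner}
Let $\bT$ be a stochastic decision tree on $n$ variables. An {\sl $\eta$-corrupted sample} is obtained by drawing $m$ independent pairs $(x,\bT(x))$ with $x$ uniform, and letting an adversary who sees them replace at most $\eta m$ of them. An {\sl $(s,\eps)$-learner} is told $\eta$, chooses a sample size $m\ge\eps^{-3}$, and receives such a sample. Whenever $\bT$ has size at most $s$, it must output a hypothesis whose expected error on $(x,\bT(x))$ is at most $\opt+2\eta+\eps$. The hypothesis may be any randomized circuit.
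\end{definition}

The algorithm of~\cite{BLT21}, run with accuracy and failure probability $\eps/2$, is an $(s,\eps)$-learner. In the {\sl statistical query} (SQ) version of the definition~\cite{Kea98}, the adversary picks a distribution within total variation distance $\eta$ of the clean one. The learner may ask for the expectation of any $[-1,1]$-valued function under it, up to an additive tolerance.

In the {\sl $\Delta$-sparse noisy parity} problem, one must find an unknown set $S\subseteq[N]$ of size $\Delta$ from uniform examples labeled by the parity on $S$, each label being flipped with probability $1/4$. The best known algorithms take time $N^{\Theta(\Delta)}$ (see~\cite{Val15}), and the standard assumption is that $N^{\Omega(\Delta)}$ is necessary.

\begin{theorem}[Our main result: a lower bound for robust learning]
\label{thm:lower}
For every sufficiently small $\eps$ and every $s\ge1/\eps$, there is a $\Delta=\Theta(\eps^{-1/4}\log s)$ such that the following hold for all $n\ge2\Delta$, with $N=\lfloor n/2\rfloor$.
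\begin{itemize}
\item[$\circ$] An $(s,\eps)$-learner running in time $T$ yields an algorithm for $\Delta$-sparse noisy parity on $N$ variables running in time $T\cdot\mathrm{poly}(n/\eps)$.
\item[$\circ$] An SQ $(s,\eps)$-learner making $q$ queries of tolerance $\xi$ has $q/\xi^2\ge\eps\binom N\Delta$.
\end{itemize}
Both statements hold even if the adversary only flips labels.
\end{theorem}

One can guess the size of an arbitrary parity and pad it to size $\Delta$ with fresh variables. Taking $s=1/\eps$, a learner running in time quasipolynomial in $n,s,1/\eps$ would therefore solve the general noisy parity problem in quasipolynomial time. The best known running time for that problem is $2^{O(N/\log N)}$~\cite{BKW03}.

Our second result shows that the exponent in Theorem~\ref{thm:lower} is essentially optimal.

\begin{theorem}[A matching algorithm]
\label{thm:upper}
For every $\kappa>0$ there is an algorithm with the following guarantee. Let $\eps,\delta\in(0,\frac12)$. Given an $\eta$-corrupted sample of size $O_{s,\eps}(\log(n/\delta))$ from a size-$s$ stochastic decision tree, it runs in time
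\[ O_{s,\eps}(1)\cdot n^{O_\kappa(\log(s/\eps)/\eps^{1/4+\kappa})}\cdot\log(1/\delta), \]
and with probability $1-\delta$ it outputs a stochastic-leaf decision tree with error at most $\opt+2\eta+\eps$. It does not need to know $\eta$, and it can be implemented with statistical queries of tolerance $\Omega_{s,\eps}(1)$.
\end{theorem}

A {\sl stochastic-leaf} tree tosses a coin only to choose its final output. Fixing these coins at random gives a deterministic tree with the same expected error. Thus for $s\ge1/\eps$ the optimal exponent of $n$ is
\[ \eps^{-1/4-o(1)}\cdot\log s \]
for proper and improper learners alike. This is unconditional in the SQ model, and holds in general under the noisy parity assumption.

The $1/\eps^2$ in~\cite{BLT21} comes from their structural lemma, which approximates a size-$s$ stochastic tree by a stochastic-leaf tree of size $s^{O(1/\eps^2)}$. Our last result is that this lemma is tight, so Theorem~\ref{thm:upper} cannot be obtained by sharpening it.

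\begin{theorem}[Optimality of the structural lemma]
\label{thm:size}
For every sufficiently small $\eps$ and every $s\ge\eps^{-3}$, there is a size-$s$ stochastic decision tree on $O(\log(s)/\eps^2)$ variables for which every deterministic or stochastic-leaf tree with error at most $\opt+\eps$ has size $s^{\Omega(1/\eps^2)}$.
\end{theorem}

\subsubsection{Summary and comparison with existing bounds}

Table~\ref{tab} lists the relevant bounds. The only earlier lower bound that we know of for this problem is the $n^{\Omega(\log s)}$ that comes from parities of $\log s$ variables~\cite{BFJ94}. For deterministic concepts, Blanc~\cite{Bla26} showed that randomized hypotheses reduce $2\eta$ to $\eta$, and Klivans, Stavropoulos, Tikhonov, and Vasilyan~\cite{KSTV26} achieved this efficiently for classes with low-degree approximators. The mean functions of stochastic trees have approximators of degree $O(\log(s/\eps))$. Theorem~\ref{thm:lower} thus shows that for probabilistic concepts, low-degree approximation no longer gives a comparably fast algorithm, even for $2\eta$.

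\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Tree & Running time & Error guarantee\\ \hline\hline
\cite{LMN93} & Stochastic & $n^{O(\log(s/\eps))}$ & $\opt+\eps$ when $\eta=0$\\ \hline
\cite{CM19} & Stochastic & $O_s(1)\cdot n^{O(\log s)}\cdot\mathrm{poly}(1/\eps)$ & $\opt+\eps$ when $\eta=0$\\ \hline
\cite{KSTV26} & Deterministic & $n^{O(\log(s/\eps))}$ & $\eta+\eps$\\ \hline
\cite{BLT21} & Stochastic & $n^{O(\log(s/\eps)/\eps^2)}$ & $\opt+2\eta+\eps$\\ \hline\hline
{\bf This work} & Stochastic & at least $n^{\Omega(\log(s)/\eps^{1/4})}$ & $\opt+2\eta+\eps$\\ \hline
{\bf This work} & Stochastic & $O_{s,\eps}(1)\cdot n^{\log(s/\eps)/\eps^{1/4+o(1)}}$ & $\opt+2\eta+\eps$\\ \hline
\end{tabular}
\caption{Learning size-$s$ trees under the uniform distribution with nasty noise, for large $n$. The lower bound is in the sense of Theorem~\ref{thm:lower}.}
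\label{tab}
\end{table}

We note two limits of our results. Theorem~\ref{thm:lower} concerns expected error with the exact coefficient $2$, and its hard instances have $\eta=\Theta(\eps^{5/8})$. The leading factor in Theorem~\ref{thm:upper} is $\exp(2^{O(s)}\mathrm{poly}(1/\eps))$, so that theorem settles the exponent of $n$ but not the complexity for small $n$.

\subsection{Our techniques}

We use labels $\pm1$. Consider a tree that outputs a coin of mean $\gamma=1/(R-1)$, except on one of $R$ equally likely subcubes, where it outputs $-1$. With noise rate $\eta=\gamma/2$, the adversary can make the labels look like the same coin everywhere. Averaged over the hidden subcube, every hypothesis then has error $\frac12=\opt+2\eta/(1+2\eta)$. So the coefficient $2$ is needed even for randomized hypotheses, and the guarantee $2\eta+\eps$ leaves the learner very little slack. Theorems~\ref{thm:lower} and~\ref{thm:upper} both measure that slack.

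\begin{itemize}
\item[$\circ$] {\sl Hiding a sign change.} On the special subcube we use the mean $\gamma-v$, where $v$ is a quadratic in $k$ bits that is negative only on the middle layer. This is a variant of Grigoriev's knapsack polynomial~\cite{Gri01}. Adding a small multiple of parity makes $v$ nonnegative, and since the learner cannot detect a parity, the adversary saves about $k^{-4}$ beyond the slack. Embedding a parity in a symmetric function goes back to~\cite{KKMS08}, and~\cite{DFTWW15} develop the general connection to agnostic learning.

\item[$\circ$] {\sl No tree hides more.} We show that low-degree tests detect nearly all of the negative part of $\gamma-\mu$, for any mean function $\mu$. We pass to small random subcubes, as in Peres's noise sensitivity argument~\cite{Per04}. At noise rate $1/t$, the function is affine on such a subcube up to an error of about $t^{-2}$. The error matters only when the sign changes, which by a theorem of Kane~\cite{Kan14} has probability about $t^{-1/2}$. The quadratic $v$ with $k=t$ meets both estimates, and this is why our bounds match.

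\item[$\circ$] {\sl Conditioning and hedging.} The algorithm conditions on variables until no low-degree correlations remain, in the spirit of~\cite{ABM23,DIKZ25}. At each leaf it follows the observed bias, but guesses the other way with a small probability. As in~\cite{KSTV25}, squares of approximating polynomials let us control the points that the adversary adds.
\end{itemize}

\subsection{Preliminaries}

We abbreviate ``decision tree'' to DT. Its size is its number of leaves, and no path queries a variable twice. Fixing the coins shows that a size-$s$ stochastic DT is a distribution over deterministic DTs of size at most $s$. Logarithms are base $2$, $\sgn(0)=1$, and $u_\pm=\max(\pm u,0)$. Norms and expectations on a cube are under the uniform distribution. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $f^{\le D}$ and $f^{>D}$ for the parts of $f$ of Fourier degree at most $D$ and above $D$.

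The {\sl mean function} of $\bT$ is $\mu(x)=\E[\bT(x)]\in[-1,1]$. We identify a randomized hypothesis with its mean function $h$. Its error is $\frac12(1-\E[h\mu])$, which exceeds $\opt$ by
\[ \ex_\mu(h)=\tfrac12\E\big[|\mu|-h\mu\big]\in[0,1]. \]

\begin{fact}[Constant-degree polynomials; {\cite[Corollary 3, Lemma 5, Corollary 7]{Kan14}}]
\label{fact:poly}
Let $u:\bits^n\to\R$ have degree at most $r$.
\begin{enumerate}
\item If $x$ is uniform and $x'$ is obtained by flipping each coordinate independently with the same probability, at most $\zeta\le\frac14$, then $\Pr[\sgn u(x)\ne\sgn u(x')]\le\sqrt\zeta\,(\log(1/\zeta))^{O_r(1)}$.
\item $\|u\|_j\le j^{r/2}\|u\|_2$ for every $j\ge2$.
\item $\Pr[|u|\ge\|u\|_2/2]\ge9^{-r}/2$.
\end{enumerate}
\end{fact}

\begin{fact}[Approximating the sign function; see~\cite{DGJSV10}]
\label{fact:sign}
For $\lambda,\zeta\in(0,\frac12)$ there is a polynomial $P:[-1,1]\to[-1,1]$ of degree $O(\log(1/\zeta)/\lambda)$ with $|P(y)-\sgn y|\le\zeta$ whenever $\lambda\le|y|\le1$.
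\end{fact}

\section{A stochastic DT that is close to a noisy parity}
\label{sec:construction}

Fix $\eps$ and $s$ as in Theorem~\ref{thm:lower}. Let $k$ be the largest multiple of $4$ with $64k^4\eps\le1$, let $\ell=\lfloor\frac12\log(s/k^2)\rfloor$, and let $\Delta=k\ell$. Since $k^2\le\sqrt s/8$, we have $\ell\ge\frac14\log s$, and so $\Delta=\Theta(\eps^{-1/4}\log s)$. Let $R$ be the power of two in $[4k^{3/2},8k^{3/2})$. For $z\in\bits^k$ define
\[ v(z)=\frac{(z_1+\dots+z_k)^2-2}{k^2},\qquad \bar v=\E[v]=\frac{k-2}{k^2},\qquad \tau=\frac2{k^2},\qquad \gamma=\frac{\bar v}R. \]

An input consists of an address $w\in[R]$, encoded by $\log R\le n/2$ bits, a string $x\in\bits^N$, and unused bits. The target is specified by an address $a\in[R]$, a set $S\subseteq[N]$ of size $\Delta$, and signs $\sigma\in\bits^k$ with $\prod_i\sigma_i=1$. Split $S$ into consecutive groups $S_1,\dots,S_k$ of size $\ell$ and put $z_i=\sigma_i\chi_{S_i}(x)$. Then $z$ is uniform and $\prod_iz_i=\chi_S(x)$. The clean and corrupted mean functions are
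\[ \mu_{a,S,\sigma}(w,x)=\gamma-\Ind[w=a]\,v(z)\qquad\text{and}\qquad \nu_{a,S}(w,x)=\gamma+\Ind[w=a]\,\tau\chi_S(x). \]
Note that $\nu_{a,S}$ does not depend on $\sigma$.

\begin{lemma}[Properties of the construction]
\label{lem:construction}
Write $\mu=\mu_{a,S,\sigma}$ and $\nu=\nu_{a,S}$.
\begin{enumerate}
\item $\mu$ is the mean function of a stochastic DT of size at most $s$.
\item $\nu\ge\mu$ and $\E[\nu-\mu]=\gamma$. Hence a clean example can be turned into one with mean function $\nu$ by flipping its label with overall probability $\gamma/2$.
\item $\ex_\mu(h)\ge\gamma+8\eps-\frac12\E[h\mu]$ for every hypothesis $h$.
\item The average of $\mu_{a,S,\sigma}$ over $\sigma$ is $\bar\mu_a=\gamma-\Ind[w=a]\,\bar v$. The average of $\bar\mu_a$ over $a$ is identically $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square gives $v=\bar v+\frac{k-1}k\E_{i<j}[z_iz_j]$. Since $\E[\sigma_i\sigma_j]=0$ for $i\ne j$, item 4 follows.

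For item 1, the tree compares $w$ with $a$ bit by bit, and outputs a coin of mean $\gamma$ at the first mismatch. If $w=a$, then with probability $\frac{k-1}k$ it picks $i<j$ at random and outputs $-z_iz_j$. Otherwise it outputs a coin of mean $k(\gamma-\bar v)\in[-1,0]$. Its size is $2\log R+2+\binom k24^\ell\le k^24^\ell\le s$.

For item 2, we claim that $v(z)+\tau\prod_iz_i\ge0$. If $\sum_iz_i=0$, then $v=-\tau$, and $\prod_iz_i=1$ because $k/2$ is even. Otherwise $|\sum_iz_i|\ge2$ and $v\ge\tau$. Thus $\nu\ge\mu$. Moreover $\E[\nu]=\gamma$ and $\E[\mu]=0$.

For item 3, the middle layer has probability at least $1/\sqrt{2k}$, and $\gamma-v\ge\tau$ on it. Using $\E[\mu]=0$ and $\gamma\le k^{-5/2}/4$,
\[ \tfrac12\E|\mu|=\E[\mu_+]\ge\Big(1-\frac1R\Big)\gamma+\frac{\tau}{R\sqrt{2k}}\ge\gamma+\frac{k^{-5/2}}R\ge\gamma+\frac1{8k^4}\ge\gamma+8\eps.\qedhere \]
\end{proof}

\section{Low-degree tests for the sign of a stochastic DT}
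\label{sec:tests}

The following lemma is the converse to the construction above.

\begin{lemma}[Low-degree tests]
\label{lem:tests}
Fix an integer $r\ge1$, and let $\eps$ be sufficiently small in terms of $r$. Put $d=\lceil\log(s/\eps)\rceil$ and $D=\lceil2d\,\eps^{-1/4-2/r}\rceil$. Let $u=\gamma-\mu$, where $\gamma\in[-1,1]$ and $\mu$ is the mean function of a size-$s$ stochastic DT. Then there is a function $p$ with values in $[-1,1]$ such that $\|p^{>D}\|_2\le\eps$ and
\[ \E\big[|u|-pu\big]\le\tfrac18\E[u_-]+\tfrac12\E\sqrt{\eps|u|}+O(\eps). \]
\end{lemma}

Negating $\gamma$, $\mu$ and $p$ gives the same statement with $u_+$ in place of $u_-$. Throughout this section,
\[ L=\lceil2\log(1/\eps)\rceil,\qquad K=L^6,\qquad t=\eps^{-1/4-1/r}. \]
For a real function $f$ on a cube, define
\[ \loss_j(f)=\min_{|p|\le1,\ \deg p\le j}\E\big[|f|-pf\big],\qquad \dis(f)=2\Pr[f<0]\Pr[f\ge0]. \]
Clearly $\loss_j(f)\le\|f\|_1$ and $\loss_j(f)\le\loss_j(f')+2\|f-f'\|_1$. If $f_\pi$ is the restriction of $f$ by a uniform assignment $\pi$ to a set $H$ of variables, then
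\begin{equation}
\label{eq:restrict}
\loss_{j+|H|}(f)\le\E_\pi[\loss_j(f_\pi)]\qquad\text{and}\qquad\E_\pi[\dis(f_\pi)]\le\dis(f).
\end{equation}
The first inequality follows by combining the optimal polynomials for the $f_\pi$, and the second by concavity.

\subsection{Nearly affine functions}

We begin by separating large coefficients from small ones, as in the critical index method~\cite{Ser07}.

\begin{lemma}[Nearly affine functions]
\label{lem:affine}
Let $f$ be a $[-2,2]$-valued function of at most $K$ bits. Suppose that $\|f-A\|_\infty\le\rho$, where $A$ is affine and $\rho\ge2^{-L}$. Then
\[ \loss_{K/8}(f)\le\tfrac18\E[f_-]+8K\rho\cdot\dis(f)+O(2^{-L}). \]
\end{lemma}

\begin{proof}
Each coefficient of $A$ has magnitude at most $2+\rho\le2^{L+2}\rho$. For $0\le i\le L+1$, let bucket $i$ consist of the variables whose coefficient has magnitude in $(2^i\rho,2^{i+1}\rho]$. Call a bucket {\sl full} if it has at least $L^4$ variables. Let $H$ be the union of the buckets above the highest full one, or of all buckets if none is full. Then $|H|\le(L+2)L^4\le K/16$. By~\eqref{eq:restrict}, it suffices to fix the variables in $H$ and prove the bound for $\loss_{K/16}$ of the restricted function. We keep the names $f$ and $A$ for the restrictions.

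\medskip\noindent{\sl Case 1: no bucket is full.} All remaining coefficients have magnitude at most $\rho$, so $f$ ranges over an interval of length at most $4K\rho$. Let $p$ be the constant equal to the more common value of $\sgn f$. If $\sgn f$ is constant, the loss is $0$. Otherwise $|f|\le4K\rho$, and the less common sign has probability at most $\dis(f)$. So the loss is at most $8K\rho\cdot\dis(f)$.

\medskip\noindent{\sl Case 2: some bucket is full.} There is an $\alpha\ge2\rho$ such that all remaining variables have coefficients of magnitude at most $\alpha$, and a set $G$ of exactly $L^4$ of them have magnitude above $\alpha/2$. By negating variables, we may assume that the coefficients on $G$ are positive. If $|\E[A]|>2K\alpha$, then $\sgn f$ is constant and we are done. So assume otherwise, in which case $|A|\le3K\alpha$ everywhere.

Let $b=CL\alpha$ for a large absolute integer constant $C$. Applying Fact~\ref{fact:sign} to $A/(3K\alpha)$ gives a polynomial $p$ of degree $O(K/C)\le K/16$, with $|p|\le1$, that is within $2^{-L}$ of $\sgn A=\sgn f$ wherever $|A|\ge b$. These points contribute $O(2^{-L})$ to the loss.

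Call $z$ {\sl typical} if the number $j$ of its $+1$ coordinates in $G$ satisfies $|j-L^4/2|\le L^{5/2}$. By Hoeffding's inequality, atypical points also contribute $O(2^{-L})$. At the remaining points $|f|\le2b$, so
\begin{equation}
\label{eq:band}
\E\big[|f|-pf\big]\le4b\cdot\Pr[z\text{ is typical and }|A(z)|<b]+O(2^{-L}).
\end{equation}
Given a typical $z$, form $z'$ by flipping a uniformly random set of $c=66CL$ of its $+1$ coordinates in $G$. This maps the uniform distribution on level $j$ of $\bits^G$ to the uniform distribution on level $j-c$, and
\[ \binom{L^4}{j}\Big/\binom{L^4}{j-c}\le\Big(\frac{L^4-j+c}{j-c}\Big)^c\le\big(1+O(L^{-3/2})\big)^c\le2. \]
Hence $\Pr[z\text{ is typical and }z'\in E]\le2\Pr[z\in E]$ for every set $E$. The flips lower $A$ by at least $c\alpha=66b$, so $|A(z)|<b$ implies $f(z')\le-64b$. The first term in~\eqref{eq:band} is therefore at most $8b\Pr[f\le-64b]\le\frac18\E[f_-]$.
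\end{proof}

\subsection{Polynomials of constant degree}

Given a point $x$, sets of coordinates $B=(B_1,\dots,B_K)$, and $z\in\bits^K$, define the point $x^z$ by
\[ (x^z)_i=x_i\prod_{j\,:\,i\in B_j}z_j, \]
and write $u_{x,B}(z)=u(x^z)$. By {\sl random blocks in $F$} we mean independent sets $B_1,\dots,B_K$, each containing every element of $F$ independently with probability $1/t$. If $x$ is uniform, then so is $x^z$ for every fixed $B$ and $z$. Also,
\begin{equation}
\label{eq:char}
\chi_S(x^z)=\chi_S(x)\prod_{j=1}^Kz_j^{|S\cap B_j|}.
\end{equation}

\begin{lemma}[Constant degree]
\label{lem:constant}
Let $u:\bits^F\to[-2,2]$ have degree at most $r$ and $\sum_S|\hat u(S)|\le2^{r+1}$. For uniform $x$ and random blocks $B$ in $F$,
\[ \E_{x,B}\big[\loss_{K/4}(u_{x,B})\big]\le\tfrac18\E[u_-]+\tfrac12\E\sqrt{\eps|u|}+O(\eps). \]
\end{lemma}

\begin{proof}
Let $M=\|u\|_2$, which we may assume is positive. For $i\ne j$, let $\mathcal N_{ij}$ be the family of sets that meet both $B_i$ and $B_j$. A set of size at most $r$ belongs to it with probability at most $r^2/t^2$. Call the pair $\{i,j\}$ {\sl bad} if
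\[ \sum_{S\in\mathcal N_{ij}}|\hat u(S)|>2K^2\cdot\frac{2^{r+1}r^2}{t^2}\qquad\text{or}\qquad\sum_{S\in\mathcal N_{ij}}\hat u(S)^2>2K^2\cdot\frac{M^2r^2}{t^2}. \]
By Markov's inequality a pair is bad with probability at most $K^{-2}$, and these events are independent for disjoint pairs. So there are $L$ disjoint bad pairs with probability at most $\binom K2^LK^{-2L}\le2^{-L}$. Outside this event, the endpoints of a maximal matching of bad pairs form a set $H$ of at most $2L\le K/8$ indices that meets every bad pair.

Fix such a $B$. Let $e$ be the sum of the terms $\hat u(S)\chi_S$ for which $S$ meets at least two blocks with indices outside $H$. Summing over pairs outside $H$ gives
\[ \|e\|_\infty\le2^{r+1}r^2K^4/t^2\qquad\text{and}\qquad\|e\|_2\le rK^2M/t. \]
By Fact~\ref{fact:poly}(2) and Markov's inequality, $\Pr[|e|>2(2K)^{r/2}\|e\|_2]\le2^{-2K}$. Take a union bound over $z$. Except with probability $2^{-K}$ over $x$, we have $|e(x^z)|\le\rho$ for all $z$, where
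\[ \rho=2^{-L}+K^{O_r(1)}\min(t^{-2},M/t)\le2^{-L}+K^{O_r(1)}\sqrt M\,t^{-3/2}. \]

By~\eqref{eq:char}, the function $(u-e)_{x,B}$ becomes affine once the $z_j$ with $j\in H$ are fixed. We apply Lemma~\ref{lem:affine} to each such restriction of $u_{x,B}$ and use~\eqref{eq:restrict}. On the exceptional events we bound the loss by $2$. This gives
\[ \E\big[\loss_{K/4}(u_{x,B})\big]\le\tfrac18\E[u_-]+8K\rho\cdot\E[\dis(u_{x,B})]+O(2^{-L}). \]

Now $\E[\dis(u_{x,B})]=\Pr[\sgn u(x^z)\ne\sgn u(x^{z'})]$ for independent uniform $z,z'$. Given $z$ and $z'$, the point $x^z$ is uniform and independent of $B$. The point $x^{z'}$ differs from it in each coordinate independently, with a common probability of at most $K/t$. By Fact~\ref{fact:poly}(1), $\E[\dis(u_{x,B})]\le K^{O_r(1)}t^{-1/2}$. By Fact~\ref{fact:poly}(3), $\sqrt M\le O_r(1)\E\sqrt{|u|}$. The middle term above is therefore at most
\[ 8K2^{-L}+K^{O_r(1)}\,t^{-2}\,\E\sqrt{|u|}. \]
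Since $K$ is polylogarithmic in $1/\eps$, $2^{-L}\le\eps^2$, and $t^{-2}=\eps^{1/2+2/r}$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tests}}

Let $F$ contain each coordinate independently with probability $\lambda=\eps^{1/r}/d$. Let $B$ be random blocks in $F$, and let $x$ and $z$ be uniform.

We first reduce to constant degree. Given $F$ and the coordinates of $x$ outside $F$, restrict the tree to the variables in $F$, and have it output $0$ whenever it is about to query an $(r+1)$st variable. Let $\mu'$ be the resulting mean function, and put $u'=\gamma-\mu'$. Since $\mu'$ is an average of depth-$r$ trees with leaves in $\{0,\pm1\}$, the function $u'$ satisfies the hypotheses of Lemma~\ref{lem:constant}.

The original tree makes more than $d$ queries with probability at most $s2^{-d}\le\eps$. A path with at most $d$ queries contains $r+1$ variables of $F$ with probability at most $(d\lambda)^{r+1}\le\eps$. Hence $\E|u-u'|\le2\eps$ and $\E\sqrt{|u'|}\le\E\sqrt{|u|}+\sqrt{2\eps}$, where the expectations include the restriction. Averaging Lemma~\ref{lem:constant} over the restriction gives
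\begin{equation}
\label{eq:local}
\E_{F,x,B}\big[\loss_{K/4}(u_{x,B})\big]\le\tfrac18\E[u_-]+\tfrac12\E\sqrt{\eps|u|}+O(\eps).
\end{equation}

Let $p_{x,B}$ attain $\loss_{K/4}(u_{x,B})$, and define $p(y)=\E[\,p_{x,B}(z)\mid x^z=y\,]$. Then $|p|\le1$, and for every function $f$,
\begin{equation}
\label{eq:adjoint}
\E[pf]=\E\big[p_{x,B}(z)f_{x,B}(z)\big].
\end{equation}
In particular $\E[|u|-pu]$ equals the left side of~\eqref{eq:local}.

It remains to bound the norm of $f=p^{>D}$. Let $o(S)$ be the number of $j$ for which $|S\cap B_j|$ is odd. Suppose $|S|>D$, so that $\lambda|S|\ge2t$. By a Chernoff bound, $|S\cap F|\ge t$ except with probability $e^{-t/4}$. Given such an $F$, the numbers $|S\cap B_j|$ are independently odd with probability at least $\frac12(1-e^{-2})>0.43$. By Hoeffding's inequality,
\[ \Pr[o(S)\le K/4]\le e^{-t/4}+e^{-K/16}\le\eps^2. \]
Now apply~\eqref{eq:adjoint} and Cauchy--Schwarz, followed by~\eqref{eq:char} and the orthogonality of the $\chi_S(x)$:
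\[ \|f\|_2^4=\E[pf]^2\le\E\big\|(f_{x,B})^{\le K/4}\big\|_2^2=\sum_{|S|>D}\hat f(S)^2\Pr[o(S)\le K/4]\le\eps^2\|f\|_2^2. \]
Thus $\|f\|_2\le\eps$. \qed

\section{A greedy algorithm for removing low-degree correlations}

Let $Q:\bits^n\to[0,\infty)$. For disjoint $J,S\subseteq[n]$ define
\[ Q_J=\E[Q\mid x_J],\qquad Q_{J,S}=\E[Q\chi_S\mid x_J],\qquad\score_J(S)=\E\bigg[\frac{Q_{J,S}^2}{(1+Q_J)^3}\bigg]. \]
In our application $Q$ is the density of the examples that carry a given label. The denominator keeps the adversary from prolonging the procedure of Figure~\ref{fig:grow} by piling examples onto a few points.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textsc{Grow}$(Q,D,\theta)$:

\smallskip
\textbf{Input:} A nonnegative function $Q$, a degree $D$, and a threshold $\theta>0$.

\textbf{Output:} A set of variables $J$.
\begin{enumerate}
\item Set $J=\emptyset$.
\item While some $S\subseteq[n]\setminus J$ with $1\le|S|\le2D$ has $\score_J(S)\ge\theta$, replace $J$ by $J\cup S$.
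\item Return $J$.
\end{enumerate}
\end{minipage}}
\caption{Choosing the variables that the hypothesis will query.}
\label{fig:grow}
\end{figure}

\begin{lemma}[Efficiency of \textsc{Grow}]
\label{lem:grow}
\textsc{Grow} adds at most $1/\theta$ sets. In particular $|J|\le2D/\theta$.
\end{lemma}

\begin{proof}
Let $\Phi(J)=\E[1/(1+Q_J)]\in[0,1]$. The conditional mean of $Q_{J\cup S}$ given $x_J$ and $\chi_S(x)$ is $Q_J+\chi_SQ_{J,S}$. By Jensen's inequality,
\[ \Phi(J\cup S)\ge\E\bigg[\frac1{1+Q_J+\chi_SQ_{J,S}}\bigg]=\E\bigg[\frac{1+Q_J}{(1+Q_J)^2-Q_{J,S}^2}\bigg]\ge\Phi(J)+\score_J(S).\qedhere \]
\end{proof}

At a leaf with observed bias $\gamma\in\R$, we will output a coin of mean
\[ \phi(\gamma)=\sgn(\gamma)\cdot\max\big(0,\,1-2\eps/|\gamma|\big),\qquad\phi(0)=0. \]
This rule leaves exactly the room that Lemma~\ref{lem:tests} needs.

\begin{lemma}[Hedging]
\label{lem:hedge}
Let $\gamma\ge0$ and $\mu$ be real numbers, and let $u=\gamma-\mu$. Then
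\[ \tfrac12\big(|\mu|-\phi(\gamma)\mu\big)\le|u|-\tfrac14u_--\sqrt{\eps|u|}+2\eps. \]
For $\gamma\le0$ the same holds with $u_+$ in place of $u_-$.
\end{lemma}

\begin{proof}
By symmetry assume $\gamma\ge0$. Write $\phi(\gamma)=1-2\beta$, so that $\beta=\min(\frac12,\eps/\gamma)$. Since $\sqrt{\eps|u|}\le|u|/4+\eps$, the right side is at least $|u|/2+\eps$. If $\mu\ge0$, the left side is $\beta\mu\le\beta\gamma+\beta|u|\le\eps+|u|/2$. If $\mu<0$ and $\beta=\frac12$, it is $|\mu|/2\le u/2$. If $\mu<0$ and $\beta=\eps/\gamma$, then $u>0$ and it is
\[ (1-\beta)(u-\gamma)=u-\Big(\gamma+\frac{\eps u}\gamma\Big)+\eps\le u-2\sqrt{\eps u}+\eps.\qedhere \]
\end{proof}

The next lemma assumes only a {\sl lower} bound on the observed function $\nu$. This is what allows the adversary to add arbitrary examples.

\begin{lemma}[Correctness at a leaf]
\label{lem:leaf}
Let $\eps$, $D$ and $\mu$ be as in Lemma~\ref{lem:tests}. Let $\nu\ge-1$ be a function on the same cube, with mean $\gamma$, and let $W=\sum_{1\le|S|\le2D}|\hat\nu(S)|$. Then the constant hypothesis $\phi(\gamma)$ satisfies
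\[ \ex_\mu(\phi(\gamma))\le\|\nu-\mu\|_1+2W\cdot\Ind[\gamma\le1]+O(\eps). \]
\end{lemma}

\begin{proof}
Put $u=\gamma-\mu$ and $g=\nu-\mu$, so that $\E[g]=\E[u]$. If $\gamma>1$, then $\|g\|_1\ge\E[u]=\E|u|$, and Lemma~\ref{lem:hedge} finishes the proof. Suppose now that $0\le\gamma\le1$. The case $-1\le\gamma<0$ is identical, with $u_+$ in place of $u_-$.

Take $p$ from Lemma~\ref{lem:tests}, and let $q=(1-p)/2\in[0,1]$ and $\psi=q^{\le D}$. Then
\[ \|\psi^2-q^2\|_1\le\|\psi-q\|_2\|\psi+q\|_2\le\eps. \]
The polynomial $\psi^2$ has degree at most $2D$, and its Fourier coefficients have magnitude at most $\E[\psi^2]\le1$. Since $g-u=\nu-\gamma$, it follows that $|\E[\psi^2(g-u)]|\le W$. Using $0\le g_-\le2$, $\psi^2\ge0$ and $|u|\le2$, we obtain
\[ \E[g_-]\ge\E[q^2g_-]\ge\E[\psi^2g_-]-2\eps\ge-\E[\psi^2g]-2\eps\ge-\E[q^2u]-W-4\eps. \]
Therefore
\[ \|g\|_1=\E[u]+2\E[g_-]\ge\E[(1-2q^2)u]-2W-8\eps. \]
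Pointwise, $|u|-(1-2q^2)u\le2(|u|-pu)$. This follows from $q^2\le q$ when $u\ge0$, and from $1-q^2\le2(1-q)$ when $u<0$. Lemma~\ref{lem:tests} now gives
\[ \|g\|_1\ge\E\Big[|u|-\tfrac14u_--\sqrt{\eps|u|}\Big]-2W-O(\eps), \]
and Lemma~\ref{lem:hedge} completes the proof.
\end{proof}

\section{The optimal exponent: proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the notation of Section~\ref{sec:construction}. Let $\mathcal D_{a,S}$ be the distribution with uniform examples and mean function $\nu_{a,S}$. Let $\mathcal D_0$ be the one whose mean function is the constant $\gamma$.

\paragraph{Reduction from noisy parity.}
Run the learner with $\eta=\gamma/2+\eps$ on $m$ independent examples from $\mathcal D_{a,S}$, and let $h$ be its output. Fix any $\sigma$. By Lemma~\ref{lem:construction}(2), the sample can be generated from a clean sample for $\mu_{a,S,\sigma}$ by flipping $\mathrm{Bin}(m,\gamma/2)$ labels. This number exceeds $\eta m$ with probability at most $e^{-2\eps^2m}\le\eps$. Comparing with the legal adversary that does nothing in that event, the expected excess error of $h$ is at most $(2\eta+\eps)+\eps=\gamma+4\eps$.

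By Lemma~\ref{lem:construction}(3), $\E[h\mu_{a,S,\sigma}]\ge8\eps$, where the expectation includes the draw of $h$. The distribution of $h$ does not depend on $\sigma$, so Lemma~\ref{lem:construction}(4) gives
\begin{equation}
\label{eq:signal}
\E[h\bar\mu_a]\ge8\eps.
\end{equation}

Now suppose we are given examples $(x,y)$ with $x\in\bits^N$ uniform, where either $\E[y\mid x]=\frac12\chi_S(x)$ with $|S|=\Delta$, or $\E[y\mid x]=0$. Choose $a\in[R]$ uniformly. Extend each example by a uniform address $w$ and uniform unused bits, and give it a fresh label of mean
\[ \gamma+2\tau y\cdot\Ind[w=a]\in[-1,1]. \]
Run the learner, and let $X\in[-1,1]$ be the product of its prediction and $\bar\mu_a$ at a fresh uniform point.

In the first case the learner sees $\mathcal D_{a,S}$, so $\E[X]\ge8\eps$ by~\eqref{eq:signal}. In the second it sees $\mathcal D_0$, so $h$ is independent of $a$, and $\E[X]=0$ by Lemma~\ref{lem:construction}(4). Thus $O(\eps^{-2}\log N)$ independent repetitions distinguish the cases with error at most $1/(3N)$. Finally, resampling the coordinate $x_i$ in a noisy parity instance produces the second case if $i\in S$, and the first if $i\notin S$. Testing every $i$ recovers $S$ with probability at least $2/3$.

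\paragraph{Statistical queries.}
Take $\eta=\gamma/2$, and choose $a,S,\sigma$ uniformly. The oracle for $\mathcal D_{a,S}$ answers with the expectation under $\mathcal D_0$ whenever the tolerance allows. Fix the learner's coins, and consider the run in which every query is answered according to $\mathcal D_0$. Its queries and its output $h_0$ do not depend on $a,S,\sigma$.

Write a query as $f_0+yf_1$, where $y$ is the label and $f_0,f_1$ are functions of the example with $|f_1|\le1$. Its expectations under $\mathcal D_{a,S}$ and $\mathcal D_0$ differ by $\E[\tau\Ind[w=a]f_1\chi_S]$. For each $a$, Parseval's identity shows that this exceeds $\xi$ in magnitude for at most $\xi^{-2}$ sets $S$. So the learner outputs $h_0$ except with probability at most $\pi=q\xi^{-2}/\binom N\Delta$. By Lemma~\ref{lem:construction}(3,4), the average excess error of $h_0$ is at least $\gamma+8\eps$. Hence $\gamma+8\eps-\pi\le2\eta+\eps$, which gives $\pi\ge7\eps$. \qed

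\subsection{Proof of Theorem~\ref{thm:upper}}

Let $r=\lceil2/\kappa\rceil$. We may assume that $\eps$ is small in terms of $r$, and it suffices to obtain excess error $2\eta+O(\eps)$. Take $D$ from Lemma~\ref{lem:tests} and let $\theta=\eps^24^{-s}$.

For $y\in\bits$, let $Q^y(x)$ be $2^n$ times the fraction of the corrupted sample that equals $(x,y)$. The algorithm computes $J_y=\textsc{Grow}(Q^y,D,\theta)$ for both values of $y$, and outputs
\[ h=\tfrac12(h_{+1}+h_{-1}),\qquad\text{where}\quad h_y=y\cdot\phi\big(2Q^y_{J_y}-1\big). \]
This is the mean function of a stochastic-leaf DT that queries $J_{+1}\cup J_{-1}$. Each score is computed by counting sample points in $O_{s,\eps}(1)$ subcubes. By Lemma~\ref{lem:grow}, the running time is $O_{s,\eps}(1)\cdot n^{O(D)}\cdot m$.

Let $\mu$ be the mean function of the target, and put $P^y=(1+y\mu)/2$. Define $\widetilde Q^y$ like $Q^y$, but from the clean sample. Replacing one example changes at most two counts, so
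\begin{equation}
\label{eq:budget}
\sum_y\|Q^y-\widetilde Q^y\|_1\le2\eta.
\end{equation}
By Hoeffding's inequality and a union bound over subcubes, $m=O_{s,\eps}(\log(n/\delta))$ samples ensure that with probability $1-\delta$,
\begin{equation}
\label{eq:uniform}
\|\widetilde Q^y_I-P^y_I\|_1\le\eps\qquad\text{for both $y$ and all $I\subseteq[n]$ with }|I|\le2D/\theta+s.
\end{equation}

Assume this holds. Fix $y$, and abbreviate $Q=Q^y$ and $J=J_y$. Let $V$ be the set of at most $s$ variables outside $J$ that the target queries, and let $I=J\cup V$, so that $P^y_I=P^y$. For each assignment to $J$, apply Lemma~\ref{lem:leaf} on $\bits^V$ to the restrictions of $y\mu$ and $\nu=2Q_I-1$. The restricted $\nu$ has mean $2Q_J-1$, and its nonconstant Fourier coefficients are $2Q_{J,S}$.

Since \textsc{Grow} has stopped, each $S\subseteq V$ with $1\le|S|\le2D$ satisfies
\[ \E\big[|Q_{J,S}|\cdot\Ind[Q_J\le1]\big]\le\sqrt{8\,\score_J(S)}\le3\eps2^{-s}. \]
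There are at most $2^s$ such sets, so the terms involving $W$ average to $O(\eps)$. Averaging over the assignments and using~\eqref{eq:uniform},
\[ \ex_\mu(h_y)\le\|2Q_I-1-y\mu\|_1+O(\eps)=2\|Q_I-P^y\|_1+O(\eps)\le2\|Q^y-\widetilde Q^y\|_1+O(\eps). \]
The excess error is affine in the hypothesis. Averaging over $y$ and using~\eqref{eq:budget} gives $\ex_\mu(h)\le2\eta+O(\eps)$.

In the SQ model, define $Q^y$ from the corrupted distribution and take $\widetilde Q^y=P^y$. Every score and every leaf value is an $O_{s,\eps}(1)$-Lipschitz function of $O_{s,\eps}(1)$ probabilities. So tolerance $\Omega_{s,\eps}(1)$ determines the scores to within $\theta/4$ and the leaf values to within $\eps$. We add $S$ when its estimated score is at least $\theta/2$. There are then at most $4/\theta$ rounds, all true scores are below $\theta$ at the end, and the same analysis applies. \qed

\section{Optimality of approximation by stochastic-leaf DTs}

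We now prove Theorem~\ref{thm:size}. Let $k=\lfloor1/(64\eps^2)\rfloor$ and $\ell=\lfloor\log(s/k)\rfloor\ge\frac13\log s$. Take $k$ disjoint groups of $\ell$ variables. The target picks a group uniformly at random and outputs its parity, so it has size $k2^\ell\le s$. Its mean function $\mu$ is an average of $k$ independent uniform signs, and Khintchine's inequality gives $\E|\mu|\ge1/\sqrt{2k}$.

Let $h$ be a deterministic or stochastic-leaf DT of size at most $2^{k\ell/8}$. Its expected number of queries is the entropy of its query path, which is at most $k\ell/8$. So in expectation it reads at most $k/8$ groups in full.

Consider the conditional expectation of $\mu$ given the answers so far. This martingale starts at $0$, and it moves only when a group is completed, in which case it moves by $\pm1/k$. Its final value $\tilde\mu$ thus satisfies $\E[\tilde\mu^2]\le1/(8k)$. Since the mean function $h$ is determined by the answers, $\E[h\mu]=\E[h\tilde\mu]\le1/\sqrt{8k}$, and
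\[ \ex_\mu(h)\ge\frac12\Big(\frac1{\sqrt{2k}}-\frac1{\sqrt{8k}}\Big)=\frac1{\sqrt{32k}}>\eps. \]
Hence excess error $\eps$ requires size greater than $2^{k\ell/8}=s^{\Omega(1/\eps^2)}$. \qed

\medskip
The same bound applies to $L_1$ approximation, which is the form in which~\cite{BLT21} state their lemma. Indeed, if a stochastic-leaf DT has mean function $\mu'$ with $\|\mu-\mu'\|_1\le\eps$, then $\sgn\mu'$ is a DT of no larger size with excess error at most $\eps$.

\begin{thebibliography}{DFTWW15}\small

\bibitem[ABM23]{ABM23} E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In {\em COLT}, 2023.

\bibitem[BEK02]{BEK02} N.~Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. {\em Theoretical Computer Science}, 2002.

\bibitem[BFJ+94]{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In {\em STOC}, 1994.

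\bibitem[BKW03]{BKW03} A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. {\em Journal of the ACM}, 2003.

\bibitem[Bla26]{Bla26} G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

\bibitem[BLT21]{BLT21} G.~Blanc, J.~Lange, and L.-Y.~Tan. Learning stochastic decision trees. In {\em ICALP}, 2021. arXiv:2105.03594.

\bibitem[CM19]{CM19} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In {\em STOC}, 2019.

\bibitem[DFTWW15]{DFTWW15} D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan, and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In {\em SODA}, 2015.

\bibitem[DGJSV10]{DGJSV10} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio, and E.~Viola. Bounded independence fools halfspaces. {\em SIAM Journal on Computing}, 2010.

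\bibitem[DIKZ25]{DIKZ25} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

\bibitem[EH89]{EH89} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. {\em Information and Computation}, 1989.

\bibitem[Gri01]{Gri01} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. {\em Computational Complexity}, 2001.

\bibitem[Kan14]{Kan14} D.~Kane. The correct exponent for the Gotsman--Linial conjecture. {\em Computational Complexity}, 2014. Numbering follows arXiv:1210.1283.

\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. {\em Journal of the ACM}, 1998.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. {\em SIAM Journal on Computing}, 2008.

\bibitem[KSTV25]{KSTV25} A.~Klivans, K.~Stavropoulos, K.~Tian, and A.~Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.

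\bibitem[KSTV26]{KSTV26} A.~Klivans, K.~Stavropoulos, S.~Tikhonov, and A.~Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

\bibitem[LMN93]{LMN93} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. {\em Journal of the ACM}, 1993.

\bibitem[Per04]{Per04} Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem[Ser07]{Ser07} R.~Servedio. Every linear threshold function has a low-weight approximator. {\em Computational Complexity}, 2007.

\bibitem[Val15]{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. {\em Journal of the ACM}, 2015.

\end{thebibliography}

\end{document}
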